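# Efficient Estimation in Variance Function Partially Linear Index Models with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the heteroscedastic regression model of Lian, Liang and Carroll (2015). The mean and a known transformation of the scale are partially linear index functions, and the standardized error is independent of the covariates. Those authors left open both semiparametric efficiency for the variance parameters and the theory for multiple indices. We derive the joint efficiency bound for the mean and variance parameters, and construct an estimator that attains it. The error density is unknown and may be asymmetric. It must have finite variance and finite Fisher information for location and scale. A single-index link needs only one square integrable derivative, and a link with $d\ge2$ indices needs Sobolev smoothness greater than $d/2$. We assume bounded covariates, bounded index densities, a conditionally continuous covariate for each index, and identified parameters with nonsingular information. No smoothness of the covariate distribution is required. A second version of the estimator does not need finite Fisher information and makes optimal use of the residuals and absolute residuals.

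**Keywords:** Balancing weights; Heteroscedasticity; Multiple-index model; Partially linear single-index model; Score estimation; Semiparametric efficiency; Variance function estimation

## 1 Introduction

This paper concerns the regression model

$$Y=\mu(X)+g\{v(X)\}\epsilon, \tag{1}$$
$$\mu(X)=m_\mu(\alpha^TX)+X^T\beta, \tag{2}$$
$$v(X)=m_v(\theta^TX)+X^T\zeta. \tag{3}$$

Here $X\in\mathbb R^p$, the links $m_\mu$ and $m_v$ are unknown, and $g$ is a known increasing function such as the exponential or the identity. The error is independent of $X$ and has an unknown density $f$, with $E(\epsilon)=0$ and $E|\epsilon|=1$. When $\alpha$ and $\theta$ are vectors, this is the model of Lian, Liang and Carroll (2015), henceforth LLC, with the normalization of their Sections 2.4 and 2.8. We also allow $\alpha$ and $\theta$ to be matrices with $d_1$ and $d_2$ columns.

LLC fitted the mean by weighted profile least squares, and the variance function by regression of the absolute residuals. For twice continuously differentiable links, their Theorems 3.1 and 3.2 give root-$n$ normal limits for the parameters. They obtained efficiency only for $(\alpha,\beta)$, and only under normal errors. Their Section 5 leaves two problems unsolved: efficient estimation of $(\theta,\zeta)$, and limit theory and efficiency with several indices.

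One line of related work restricts only conditional moments or quantiles. Ma *et al.* (2006) and Ma and Zhu (2013) estimated mean parameters efficiently under heteroscedasticity. Van Keilegom and Wang (2010) and Fang *et al.* (2015) obtained normal limits for semiparametric dispersion models. Luo *et al.* (2014) and Ma and Zhu (2019) studied efficient and locally efficient estimation of the central variance subspace. The efficiency bounds in this literature do not use independence of $\epsilon$ and $X$, so they are not the bounds for (1)–(3).

A second line uses independence and estimates the error score. It includes Bickel (1982) and Schick (1993), and Schick (1997) for a parametric mean with heteroscedastic errors. Yu *et al.* (2011) treated homoscedastic partially linear additive models with symmetric errors. Xu *et al.* (2026) attained the bound in the homoscedastic single-index model, assuming Gaussian covariates, a link with six bounded derivatives and Gaussian mixture errors. Kuchibhotla *et al.* (2023) handled less smooth single-index links by least squares under convexity. To our knowledge, the bound for (1)–(3) has been neither derived nor attained, even for infinitely smooth links.

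Our goal is to solve both problems of LLC. There are three obstacles. First, with asymmetric errors the location and scale scores are correlated, so the least favorable directions for the two links solve coupled integral equations in different indices. Second, under weak conditions these directions, the link derivatives and the error score can be estimated only consistently, with no rate. Third, the usual root-$n$ starting values need more smoothness than we assume.

We build on several known ideas. We adapt the balancing weights of Hirshberg and Wager (2021), which remove the bias of a linear functional without smoothness of its Riesz representer; see also Wong and Chan (2018). Our weights are bounded and vector valued, are calibrated to the error law, and are computed at estimated indices. We estimate the score through integration by parts, as in Beran (1974), Cox (1985) and Hyvärinen (2005). Consistency of the link derivatives follows from the minimum norm argument of Tikhonov regularization (Engl *et al.*, 1996). Newton steps on geometrically growing batches, a device from stochastic optimization (see Frostig *et al.*, 2015), remove the need for a root-$n$ starting value.

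Section 2 defines the estimators. Section 3 states the results, of which Theorem 3.2 is the main one. Section 4 gives examples, and Section 5 discusses limitations. The assumptions and proofs are collected in the Appendix.

## 2 Estimation Methods

### 2.1 Outline of the Method

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. The method has four steps.

- Fit the mean, and then the variance function, by penalized least squares.
- Estimate the location and scale scores from the standardized residuals.
- Compute weights that have small variance and are nearly orthogonal to changes in either link.
- Update all parameters together on successive batches, and average the updates.

### 2.2 Preliminaries

Write $\xi_1=\mu$, $\xi_2=v$, $\xi=(\xi_1,\xi_2)^T$ and $\sigma=g(v)$. For $j=1,2$, let $X_{[j]}$ be $d_j<p$ specified coordinates of $X$ whose block of the index matrix is nonsingular. Let $Z_j$ contain the other coordinates. Absorbing a linear change of variables and a linear term into the link gives

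$$\xi_j(X;\gamma,m)=m_j\{U_j(\gamma)\}+Z_j^Tb_j,\qquad U_j(\gamma)=X_{[j]}+A_j^TZ_j. \tag{4}$$

The free parameters are $\gamma_j=\{\operatorname{vec}(A_j)^T,b_j^T\}^T$ and $\gamma=(\gamma_1^T,\gamma_2^T)^T\in\mathbb R^q$. The true value is $\gamma^0$, and $U_j=U_j(\gamma^0)$.

For a single index, LLC take $\alpha$ of unit length with positive first component, and impose $\alpha^T\beta=0$. Their parameters are

$$\alpha=(1,A_1^T)^T/(1+|A_1|^2)^{1/2},\qquad \beta=(I_p-\alpha\alpha^T)(0,b_1^T)^T,$$

and similarly for $(\theta,\zeta)$. This is a smooth change of coordinates, so limit distributions and efficiency transfer by the delta method.

Let $\mathbb H_j$ be the Sobolev space $H^{r_j}(\mathbb R^{d_j})$, where $r_j\ge1$ and $r_j>d_j/2$. Let $K_j$ be its reproducing kernel, a Matérn kernel. For a single index we take $r_j=1$, so that $\|a\|_{\mathbb H_j}^2=\int(a^2+a'^2)$ and $K_j(u,u')=e^{-|u-u'|}/2$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2(P)$ norm.

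The gradient of $\xi_j$ in $\gamma_j$ is $\Lambda_j=[\{\nabla m_j(U_j)\otimes Z_j\}^T,Z_j^T]^T$. Set $w_1=1/\sigma$, $w_2=g'(v)/\sigma$, $W=\operatorname{diag}(w_1,w_2)$ and

$$H=\begin{pmatrix}w_1\Lambda_1^T&0\\0&w_2\Lambda_2^T\end{pmatrix},\qquad
\mathcal N=\left\{W\begin{pmatrix}a_1(U_1)\\a_2(U_2)\end{pmatrix}:\|a_j(U_j)\|<\infty\right\}.$$

The columns $H_1,\dots,H_q$ describe the effects of the parameters on standardized location and scale. The closed subspace $\mathcal N$ of $L^2(P_X)^2$ describes the effects of the links.

For the error, put $\kappa=E\{\operatorname{sign}(\epsilon)\}$ and

$$\psi_0(e)=(e,\ |e|-1-\kappa e)^T,\qquad \Omega_0=\operatorname{var}\{\psi_0(\epsilon)\}.$$

When the Fisher information is finite, also put

$$s(e)=-\left\{\frac{f'(e)}{f(e)},\ 1+\frac{ef'(e)}{f(e)}\right\}^T,\qquad J=\operatorname{var}\{s(\epsilon)\},\qquad \psi=J^{-1}s,\qquad \Omega=J^{-1}.$$

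Define a positive self-adjoint operator on $L^2(P_X)^2$ by

$$Qz=\Omega(z-Ez)+\Omega_0Ez,\qquad\text{so that}\qquad Q^{-1}h=\Omega^{-1}(h-Eh)+\Omega_0^{-1}Eh. \tag{5}$$

Let $\Pi$ be the projection onto $\mathcal N$ for the inner product $E(h^TQ^{-1}h')$. Applying operators column by column, define

$$z^*=Q^{-1}(H-\Pi H),\qquad S=(z^*-Ez^*)^T\psi(\epsilon)+(Ez^*)^T\psi_0(\epsilon),\qquad \mathcal I=\operatorname{var}(S). \tag{6}$$

The columns of $z^*$ are orthogonal to $\mathcal N$ in the ordinary inner product. Hence $\mathcal I=E(z^{*T}Qz^*)=E(z^{*T}H)$, and

$$c^T\mathcal Ic=\min_{\nu\in\mathcal N}E\{(Hc-\nu)^TQ^{-1}(Hc-\nu)\},\qquad c\in\mathbb R^q. \tag{7}$$

The *moment version* of these definitions replaces $(\psi,\Omega)$ by $(\psi_0,\Omega_0)$. We then write $S_0$ and $\mathcal I_0$ for $S$ and $\mathcal I$.

The tuning constants are

$$L=\lceil\log n\rceil,\qquad \rho=n^{-1/4}e^{-\sqrt{\log n}},\qquad \tau_1=\rho^2/L^2,\qquad \tau_2=\rho^2/L.$$

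Let $B_n\to\infty$ slowly enough that $B_n\le L$ and $\sup_{|u|\le B_n^2}\{|g(u)|+g'(u)\}=O(L)$. For the exponential and the identity, $B_n=(\log L)^{1/2}$ works. Set aside four disjoint subsamples of size $N=\lfloor n/(4L)\rfloor$, and write $\mathbb P_{(1)},\dots,\mathbb P_{(4)}$ for averages over them.

### 2.3 Initial Fit of the Mean Function

Let $[y]_n$ denote $y$ clipped to $[-n^{1/3},n^{1/3}]$. Let $(\tilde\gamma_1,\tilde m_1)$ minimize

$$\mathbb P_{(1)}\{[Y]_n-\xi_1(X;\gamma,m)\}^2+\tau_1\|m_1\|_{\mathbb H_1}^2 \tag{8}$$

over $\gamma_1$ in a compact parameter set $\Gamma_1$ and $\|m_1\|_{\mathbb H_1}\le B_n$. Call the fitted mean $\tilde\mu$.

### 2.4 Initial Fit of the Variance Function

Like LLC, we start from absolute residuals. Let $(\tilde\gamma_2,\tilde m_2)$ minimize

$$\mathbb P_{(2)}\big(\big[\,|Y-\tilde\mu(X)|\,\big]_n-g\{\xi_2(X;\gamma,m)\}\big)^2+\tau_2\|m_2\|_{\mathbb H_2}^2 \tag{9}$$

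over $\gamma_2\in\Gamma_2$ and $\|m_2\|_{\mathbb H_2}\le B_n$.

The links $\tilde m=(\tilde m_1,\tilde m_2)$ are now held fixed. For a trial value $\gamma$, let $\tilde\xi_\gamma$, $\tilde\mu_\gamma$, $\tilde\sigma_\gamma$, $\tilde W_\gamma$ and $\tilde H_\gamma$ be the quantities of Section 2.2 evaluated at $(\gamma,\tilde m)$. The standardized residual is $\tilde\epsilon_\gamma=(Y-\tilde\mu_\gamma)/\tilde\sigma_\gamma$.

### 2.5 Estimation of the Error Scores

Write $\tilde\epsilon=\tilde\epsilon_{\tilde\gamma}$, and set

$$\hat\kappa=\mathbb P_{(3)}\operatorname{sign}(\tilde\epsilon),\qquad \hat\psi_0(e)=(e,\ |e|-1-\hat\kappa e)^T,\qquad \hat\Omega_0=\mathbb P_{(3)}\hat\psi_0(\tilde\epsilon)\hat\psi_0(\tilde\epsilon)^T.$$

Let $\phi=(\phi_1,\dots,\phi_L)^T$, where $\phi_l(e)=\cos(l\operatorname{arccot}e)$ and $\operatorname{arccot}$ takes values in $(0,\pi)$. Let $\hat V$ be the empirical covariance matrix of $\phi(\tilde\epsilon)$ in the third subsample, and let $\hat D=\mathbb P_{(3)}\{\phi'(\tilde\epsilon)(1,\tilde\epsilon)\}$, an $L\times2$ matrix. Define

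$$\hat\Theta=(\hat V+L^{-1}I_L)^{-1}\hat D,\qquad \hat\Omega=(\hat\Theta^T\hat D)^{-1},\qquad \hat\psi=\hat\Omega\hat\Theta^T\phi. \tag{10}$$

In the moment version, take $(\hat\psi,\hat\Omega)=(\hat\psi_0,\hat\Omega_0)$ instead.

### 2.6 Estimation of the Weights

Fix a trial value $\gamma$ and a fresh batch of $M$ observations, with average $\mathbb P_M$. For weights $z_1,\dots,z_M\in\mathbb R^2$ with mean $\bar z$, put $(\hat Qz)_i=\hat\Omega(z_i-\bar z)+\hat\Omega_0\bar z$. Let $\tilde w_{i1}$ and $\tilde w_{i2}$ be the diagonal entries of $\tilde W_\gamma(X_i)$. Define the imbalance $\mathcal B(z)\ge0$ by

$$\mathcal B^2(z)=\sum_{j=1}^2\Big\|M^{-1}\sum_{i=1}^Mz_{ij}\tilde w_{ij}K_j\{U_{ij}(\gamma),\cdot\}\Big\|_{\mathbb H_j}^2 .$$

By the reproducing property, for all $a_j\in\mathbb H_j$,

$$\Big|\mathbb P_M\,z^T\tilde W_\gamma\big[a_1\{U_1(\gamma)\},a_2\{U_2(\gamma)\}\big]^T\Big|\le\mathcal B(z)\big(\|a_1\|_{\mathbb H_1}+\|a_2\|_{\mathbb H_2}\big). \tag{11}$$

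For $l=1,\dots,q$, let $\hat z^{l}$ minimize

$$\mathbb P_M(z^T\hat Qz)-2\,\mathbb P_M(z^T\tilde H_{\gamma,l})+M\mathcal B^2(z)\qquad\text{subject to }|z_{ij}|\le L. \tag{12}$$

Collect the solutions into $2\times q$ matrices $\hat z_i$, and now let $\bar z$ be their mean. The weights do not depend on the responses in the batch. The estimating function is

$$\hat S(\gamma)=\mathbb P_M\{(\hat z-\bar z)^T\hat\psi(\tilde\epsilon_\gamma)+\bar z^T\hat\psi_0(\tilde\epsilon_\gamma)\}. \tag{13}$$

We estimate the information once, by $\hat{\mathcal I}=\mathbb P_{(4)}(\hat z^T\hat Q\hat z)$, using the weights of the fourth subsample at $\tilde\gamma$.

### 2.7 Updated Estimation of the Mean and Variance Parameters

Let $T=\lfloor(\log_2n)/2\rfloor$. From the remaining observations, form disjoint batches of sizes $M_t=\lfloor(n-4N)2^{t-T-1}\rfloor$, $t=1,\dots,T$. Let $\hat S_t$ be (13) for batch $t$. Starting at $\gamma^{(1)}=\tilde\gamma$, compute

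$$\check\gamma^{(t)}=\gamma^{(t)}+\hat{\mathcal I}^{-1}\hat S_t(\gamma^{(t)}), \tag{14}$$

and let $\gamma^{(t+1)}$ be the projection of $\check\gamma^{(t)}$ onto the ball $\{\gamma:|\gamma-\tilde\gamma|\le\rho\}$. The final estimator is

$$\hat\gamma=\sum_{t=1}^TM_t\check\gamma^{(t)}\Big/\sum_{t=1}^TM_t. \tag{15}$$

If a fitted scale is not positive or a required inverse does not exist, set $\hat\gamma=\tilde\gamma$. The proofs show that the probability of this event tends to zero.

### 2.8 Computing

For fixed $\gamma_j$, the links in (8) and (9) can be taken to be finite combinations of kernel functions. The criteria are not convex in the index parameters, and our theory refers to measurable global minimizers. Everything after Section 2.4 consists of linear algebra and $O(\log n)$ strictly convex quadratic programs with box constraints.

## 3 Asymptotic Results

Assumptions A and B are stated in Section A.1. Assumptions A cover the design, the smoothness $m_j\in\mathbb H_j$ and identification. They also require an error with finite variance and a density bounded near zero. Assumption B is finite Fisher information for location and scale.

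### 3.1 The Efficiency Bound

**Theorem 3.1** *Under Assumptions A and B, consider model (1)–(3) with both links, the error density and the law of $X$ unknown. The efficient score for $\gamma$ is $S$ in (6), and $\mathcal I$ is positive definite. Consequently, the limit law of $n^{1/2}(\gamma_n-\gamma^0)$ for any regular estimator $\gamma_n$ is the convolution of $\operatorname{Normal}(0,\mathcal I^{-1})$ with a probability distribution.*

**Remark 1** Regularity refers to the submodels in Section A.3. These perturb the links by infinitely differentiable functions, so assuming smoother links, as LLC do, does not lower the bound.

The division of $S$ into a score part and a moment part is familiar from regression and time series models with independent errors (Schick, 1993; Drost *et al.*, 1997). What is particular to (1)–(3) is the projection $\Pi$. It is determined by the coupled equations $E(w_jz^*_{jl}\mid U_j)=0$ for $j=1,2$ and $l=1,\dots,q$.

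### 3.2 Mean and Variance Function Estimation

**Theorem 3.2** *(i) Under Assumptions A and B, the estimator (15) satisfies*

$$n^{1/2}(\hat\gamma-\gamma^0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S(Y_i,X_i)+o_p(1)\ \to\ \operatorname{Normal}(0,\mathcal I^{-1}), \tag{16}$$

*and $\hat{\mathcal I}\to\mathcal I$ in probability. Thus $\hat\gamma$ is regular and semiparametrically efficient, jointly for the mean and variance parameters.*

*(ii) Under Assumptions A alone, $\mathcal I_0$ is positive definite. The moment version satisfies (16) with $(S_0,\mathcal I_0)$ in place of $(S,\mathcal I)$, and its $\hat{\mathcal I}$ converges to $\mathcal I_0$ in probability.*

**Remark 2** Theorem 3.2 improves the parametric conclusions of LLC's Theorems 3.1 and 3.2 in four ways.

1. The variance parameters are estimated efficiently.
2. The mean parameters are estimated efficiently without normality or symmetry.
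3. A single-index link needs one square integrable derivative instead of two continuous ones. This is the derivative that already appears in the score. Index densities need not be continuous or bounded away from zero, and conditional expectations given an index need not be continuous.
4. Any fixed numbers of indices are covered, provided $r_j>d_j/2$.

Some of our conditions are not on LLC's list. These are the conditional density in A1, the monotonicity of $g$, the explicit identification condition A3, the error condition A5 and, for part (i), Assumption B.

### 3.3 Comparison with Residual-Based Estimators

For $j=1,2$, define

$$h_j=w_j\left\{\Lambda_j-\frac{E(w_j^2\Lambda_j\mid U_j)}{E(w_j^2\mid U_j)}\right\},\qquad \pi_j=E\left[\frac{\{E(w_j\mid U_j)\}^2}{E(w_j^2\mid U_j)}\right]\in(0,1].$$

**Theorem 3.3** *Let Assumptions A hold.*

*(i) If $z(X)$ is a square integrable matrix with two rows whose columns are orthogonal to $\mathcal N$, then*

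$$\operatorname{var}\{z^T\psi_0(\epsilon)\}\ \ge\ E(z^TH)\,\mathcal I_0^{-1}E(H^Tz).$$

*If Assumption B also holds, then $\mathcal I_0^{-1}\ge\mathcal I^{-1}$.*

*(ii) Suppose that Assumption B holds and that the true $f$ is symmetric, although the model does not impose symmetry. Put $k_j=1-1/(J_{jj}\Omega_{0,jj})\in[0,1)$. Then $\mathcal I$ is block diagonal, with blocks*

$$\mathcal I_{jj}=J_{jj}\left\{E(h_jh_j^T)-\frac{k_j}{1-k_j\pi_j}E(h_j)E(h_j)^T\right\}. \tag{17}$$

*In particular, if $g=\exp$, then $\mathcal I_{22}=J_{22}E\{\operatorname{var}(\Lambda_2\mid U_2)\}$.*

**Remark 3** In our coordinates, LLC's weighted mean estimator has influence function $\{E(h_1h_1^T)\}^{-1}h_1\epsilon$. When $\kappa=0$, both of their variance estimators have influence function

$$[E\{g'(v)^2\check\Lambda\check\Lambda^T\}]^{-1}g'(v)\sigma\check\Lambda(|\epsilon|-1),\qquad \check\Lambda=\Lambda_2-\frac{E\{g'(v)^2\Lambda_2\mid U_2\}}{E\{g'(v)^2\mid U_2\}}.$$

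Both expressions have the form in part (i), with $E(z^TH)$ selecting the relevant block of $\gamma$. Their covariance matrices are therefore at least as large as those of our moment version. Under Assumption B, and for any $\kappa$, no regular estimator improves on $\hat\gamma$.

**Remark 4** For normal errors $k_1=0$, and (17) recovers LLC's efficiency result for the mean. If a symmetric $f$ were known, the information would be $J_{jj}E(h_jh_j^T)$. The rank one term in (17) is thus the cost of not knowing $f$. For the variance parameters this cost vanishes when $g=\exp$, and they are then estimated as well as if both $f$ and $\mu$ were known.

## 4 Examples

Both examples are exact calculations under Assumptions A and B.

### 4.1 Symmetric Errors

Let $g=\exp$ and let $f$ be symmetric. By (7), $\mathcal I_0$ is block diagonal, and its variance block is $E\{\operatorname{var}(\Lambda_2\mid U_2)\}/\operatorname{var}(|\epsilon|)$. For every linear combination of the variance parameters, the efficiency of LLC's estimator relative to $\hat\gamma$ is therefore at most

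$$1/\{J_{22}\operatorname{var}(|\epsilon|)\}.$$

By Theorem 3.3(i), reweighting their estimating equation cannot raise this ceiling.

For normal errors the ceiling is $1/(\pi-2)\approx0.88$. For rescaled Student errors with $k$ degrees of freedom, $J_{22}=2k/(k+3)$. The ceiling is $4/(\pi^2-4)\approx0.68$ at $k=3$. It tends to zero as $k\downarrow2$, because $\operatorname{var}(|\epsilon|)\to\infty$. The efficiency gain is therefore unbounded over the error laws that we cover.

### 4.2 Asymmetric Errors

Suppose that $U_1=U_2=U$ and $b_2=0$ at the true parameter, although neither restriction is imposed. Then $W$ is a function of $U$, and $\mathcal N$ consists of all square integrable $\mathbb R^2$-valued functions of $U$. Since $Q^{-1}\{H-E(H\mid U)\}$ has conditional mean zero given $U$, we have $\Pi H=E(H\mid U)$. The blocks of the information are

$$\mathcal I_{jk}=J_{jk}E\{w_jw_k\operatorname{cov}(\Lambda_j,\Lambda_k\mid U)\},\qquad j,k=1,2.$$

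The block $\mathcal I_{12}$ is in general nonzero when $J_{12}\neq0$. The bound for the variance parameters then depends on the mean model, which is why (14) updates all parameters together.

## 5 Discussion and Extensions

LLC discussed efficiency through a working model for the first two conditional moments of the absolute residual. We have instead computed and attained the bound in the original model (1)–(3). Section 4 shows that the information beyond these moments can be substantial.

Our results are asymptotic, with a fixed distribution and fixed dimension. They concern the finite dimensional parameters, and we give no pointwise limit theory for the links. The tuning constants and sample splitting were chosen to make the proofs work under weak conditions. We have not studied finite sample performance, so LLC's caution that asymptotic gains may appear slowly remains relevant.

We do not claim that $r_j>d_j/2$ is necessary. When the Fisher information is infinite, Theorem 3.2(ii) still applies, but we make no claim of full efficiency.

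## Appendix

### A.1 Assumptions

**Assumptions A.** For $j=1,2$:

- **A1** $X$ is bounded. The conditional law of $X_{[j]}$ given $Z_j$ has a Lebesgue density. The marginal densities of $U_j(\gamma)$ are bounded, uniformly for $\gamma$ in a ball around $\gamma^0$.
- **A2** $m_j\in H^{r_j}(\mathbb R^{d_j})$ for a specified $r_j$ with $r_j\ge1$ and $r_j>d_j/2$. The function $g$ is twice continuously differentiable on $\mathbb R$ with $g'>0$, and $g\{v(x)\}>0$ on the support of $X$.
- **A3** $\gamma_j^0$ is interior to a known compact set $\Gamma_j$. If a parameter $\gamma_j\in\Gamma_j$ and a link in $\mathbb H_j$ reproduce $\xi_j(X)$ almost surely through (4), then $\gamma_j=\gamma_j^0$.
- **A4** $E\{\operatorname{var}(\Lambda_j\mid U_j)\}$ is positive definite.
- **A5** $E(\epsilon^2)<\infty$, and $f$ is bounded near zero.

**Assumption B.** The density $f$ is locally absolutely continuous, and $\int_{f>0}(1+e^2)f'(e)^2/f(e)\,de<\infty$.

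A1 holds whenever $X$ has a bounded density with compact support, and it also permits discrete components in $Z_j$. In A2, only the values of the link on the support of $U_j$ matter. For single indices, A4 is equivalent to nonsingularity of LLC's matrices $Q_\omega$ and $Q_\vartheta$.

### A.2 Preliminary Facts

The constants $c,C>0$ do not depend on $n$ and may change from line to line. Suprema over $x$ are over the support of $X$. For all fixed $c$ and $C$,

$$L^C\rho^2=o(n^{-1/2}),\qquad n^{-1/2-c}=o(\tau_1).$$

By Sobolev embedding, the unit ball of $\mathbb H_j$ is uniformly bounded and uniformly Hölder continuous. Hence $w_1$ and $w_2$ are bounded above and away from zero.

The elements of $\mathbb H_j$ that agree with the true link on the support of $U_j$ form a closed affine set. We take $m_j$ to be its unique element of least norm. This changes neither the law of the data nor $\Lambda_j$, because two $H^1$ functions have equal gradients almost everywhere on the set where they agree.

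The matrix $\Omega_0$ is nonsingular, because no nontrivial combination of $e$ and $|e|-1$ vanishes on a set of positive Lebesgue measure. Under A5 and B, integration by parts gives, for every Lipschitz $\varphi$,

$$E\{\varphi(\epsilon)s(\epsilon)^T\}=E\{\varphi'(\epsilon)(1,\epsilon)\}. \tag{A.1}$$

There are no boundary terms, since $\varphi f$, $e\varphi f$ and their derivatives are integrable. In particular, $E(s)=0$ and $E(\psi_0s^T)=I_2$. Thus $J$ is nonsingular, and $E(\psi s^T)=I_2$.

In either version, (7) gives $c^T\mathcal Ic\ge C^{-1}\sum_jE\{\operatorname{var}(\Lambda_j^Tc_j\mid U_j)\}$ for $c=(c_1^T,c_2^T)^T$. By A4, $\mathcal I_0$ is positive definite, and so is $\mathcal I$ under B.

**Lemma A.1** *Fix $j$, and omit it from the notation. The following hold as $\gamma\to\gamma^0$.*

*(a) For all $a\in\mathbb H$, $\|\nabla a\{U(\gamma)\}\|\le C\|a\|_{\mathbb H}$ and $\|a\{U(\gamma)\}-a(U)\|\le C\|a\|_{\mathbb H}|\gamma-\gamma^0|$.*

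*(b) For fixed $a\in\mathbb H$, $\|\nabla a\{U(\gamma)\}-\nabla a(U)\|\to0$, and*
$$\|a\{U(\gamma)\}-a(U)-\nabla a(U)^T(A-A^0)^TZ\|=o(|\gamma-\gamma^0|).$$

*(c) If $y(X)$ is bounded and $E(y\mid U)=0$, then $\|E\{y\mid U(\gamma)\}\|\to0$.*

*Proof.* By A1, $\|F\{U(\gamma)\}\|\le C\|F\|_{L^2(\mathbb R^d)}$ for every $F$. This gives the first bound in (a). For $a\in C_c^\infty$, integration along the segment from $\gamma^0$ to $\gamma$ gives the second bound, with the $H^1$ norm on the right. It extends to $H^1\supset\mathbb H$ by density. Part (b) is immediate for $a\in C_c^\infty$, and extends by density and the bounds just proved.

For (c), $X$ is a function of $(U,Z)$. Let $k(u,z)$ be the product of $y$ and the conditional density of $U$ given $Z=z$. For measurable $a$ with $|a|\le1$, we have $E\{ya(U)\}=0$. Therefore

$$|E[ya\{U(\gamma)\}]|\le\iint|k\{u-(A-A^0)^Tz,z\}-k(u,z)|\,du\,dP_Z(z).$$

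The right side tends to zero by continuity of translation in $L^1$ and dominated convergence. Taking $a$ to be the sign of the conditional expectation gives convergence in $L^1$. Boundedness then gives convergence in $L^2$. ∎

By part (b), for any $\tilde m_j\in\mathbb H_j$,

$$\xi_j(X;\gamma,\tilde m)-\xi_j(X)=(\tilde m_j-m_j)\{U_j(\gamma)\}+\Lambda_j^T(\gamma_j-\gamma_j^0)+R_{j,\gamma}, \tag{A.2}$$

where $R_{j,\gamma}$ does not depend on $\tilde m$ and $\|R_{j,\gamma}\|=o(|\gamma_j-\gamma_j^0|)$.

### A.3 Proof of Theorem 3.1

Let $\mathcal K$ be the orthogonal complement of $\{1,e,|e|\}$ in $L^2(f)$. Consider the paths

$$\gamma^0+tc,\qquad m_j+ta_j,\qquad (1+tk)f,\qquad (1+ty)\,dP_X.$$

Here $c\in\mathbb R^q$, $a_j\in C_c^\infty$, and $y(X)$ is bounded with mean zero. The function $k\in\mathcal K$ is a constant plus a $C_c^\infty$ function. Such $k$ are dense in $\mathcal K$, because a dense subspace meets a closed subspace of finite codimension in a dense subset of it. For small $t$, the density $(1+tk)f$ satisfies both normalizations, A5 and B.

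Let $\mu_t$ and $\sigma_t$ be the mean and scale along the path, and let $u_t=(\mu_t-\mu,\sigma_t-\sigma)^T/\sigma$. Then $\sup_x|u_t|\to0$. By Lemma A.1, $u_t/t\to Hc+\nu$ in $L^2$, where $\nu=W\{a_1(U_1),a_2(U_2)\}^T$.

Under B, the location-scale family is differentiable in quadratic mean (Bickel *et al.*, 1993). That is, the map

$$u\mapsto(1+u_2)^{-1/2}f^{1/2}\{(\cdot-u_1)/(1+u_2)\}\in L^2(\mathbb R)$$

has Fréchet derivative $sf^{1/2}/2$ at zero. Substitute $u=u_t(x)$ and integrate over $x$. The remaining factors in the root density equal $1+t(k+y)/2+o(t)$ uniformly. Hence the path is differentiable in quadratic mean, with score

$$(Hc+\nu)^Ts(\epsilon)+k(\epsilon)+y(X).$$

These scores form a linear space. The nuisance tangent space $\mathcal T$ is the closure of those with $c=0$. It contains $\nu^Ts$ for every $\nu\in\mathcal N$, and it contains $\mathcal K$.

Since $E(\psi s^T)=E(\psi_0s^T)=I_2$, we have $E(S\,\nu^Ts)=E(z^{*T}\nu)=0$ for $\nu\in\mathcal N$. For $k\in\mathcal K$, we have $E\{Sk(\epsilon)\}=0$, because $z^*-Ez^*$ is centered and $k$ is orthogonal to $\psi_0$. Also $E(S\mid X)=0$. Thus $S$ is orthogonal to $\mathcal T$.

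On the other hand, (5) and (6) give

$$H^Ts-S=(\Pi H)^Ts+\{E(H-\Pi H)\}^T(s-\Omega_0^{-1}\psi_0).$$

The components of $s-\Omega_0^{-1}\psi_0$ have mean zero and are orthogonal to $\psi_0$, so they belong to $\mathcal K$. Hence the components of $H^Ts-S$ belong to $\mathcal T$, and $S$ is the efficient score.

Because $\mathcal I$ is nonsingular, $\gamma$ is pathwise differentiable with efficient influence function $\mathcal I^{-1}S$. The last assertion is the convolution theorem (van der Vaart, 1998, Lemma 25.25 and Theorem 25.20). ∎

### A.4 The Initial Estimators

**Lemma A.2** *Under Assumptions A, $\|\tilde m_j-m_j\|_{\mathbb H_j}=o_p(1)$ for $j=1,2$, and $|\tilde\gamma-\gamma^0|+\|\tilde\xi_{\tilde\gamma}-\xi\|=o_p(\rho)$.*

*Proof.* We apply the same argument first to $j=1$ and then to $j=2$. Let $G$ be the identity for $j=1$, and $G=g$ for $j=2$. Put $G_0=G(\xi_j)$, and let $R$ be the clipped response in (8) or (9). For $j=2$, condition on the first subsample. By the case $j=1$, we may then assume that $\sup_x|\tilde\mu-\mu|\le1$.

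In both cases $|R|\le n^{1/3}$ and $E(R^2\mid X)\le C$. Clipping changes the conditional mean by at most $Cn^{-1/3}$. For $j=2$, using $\tilde\mu$ changes it by at most a further $|\tilde\mu-\mu|$, whose squared norm is $O_p(\tau_1)$ by (A.5) for $j=1$. Therefore

$$\|E(R\mid X)-G_0\|^2=o_p(\tau_j). \tag{A.3}$$

*Step 1.* Let $\mathcal F$ be the class of functions $F=G\{\xi_j(\cdot;\gamma,m)\}-G_0$ as the parameter and link range over the constraint set. Its members are bounded by $L^C$.

For $r>d/2$, the unit ball of $H^r$ on a cube has supremum norm entropy at most $C\varepsilon^{-d/r}$ (Birman and Solomjak, 1967). We cover $\Gamma_j$ separately, using Hölder continuity of the links. It follows that $\mathcal F$ has supremum norm entropy at most $L^C\varepsilon^{-a}$ for $\varepsilon\le1$, where $a=d_j/r_j<2$.

The excess loss $\ell_F=F^2-2(R-G_0)F$ satisfies

$$|\ell_F|\le L^Cn^{1/3},\qquad E(\ell_F^2)\le L^C\|F\|^2,\qquad |\ell_F-\ell_{F'}|\le L^C(1+|R|)\sup_x|F-F'|.$$

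Take a minimal $\delta$-net in $\mathcal F$, with $\delta=n^{-1/20}$. By Bernstein's inequality and a union bound, with probability tending to one every $F'$ in the net satisfies

$$|(\mathbb P_{(j)}-E)\ell_{F'}|\le L^C\big(\|F'\|\delta^{-a/2}n^{-1/2}+\delta^{-a}n^{-2/3}\big).$$

Next apply symmetrization and Dudley's entropy bound, conditionally on the sample (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Since $E(1+|R|)^2\le C$,

$$E\sup_{\sup_x|F-F'|\le\delta}|(\mathbb P_{(j)}-E)(\ell_F-\ell_{F'})|\le L^Cn^{-1/2}\delta^{1-a/2}.$$

For the net point $F'$ nearest to $F$, we have $\|F'\|\le\|F\|+\delta$. Also $\delta^{-a}n^{-2/3}\le n^{-17/30}$. Markov's inequality and $xy\le x^2/4+y^2$ now show that, for some $c>0$ and with probability tending to one,

$$|(\mathbb P_{(j)}-E)\ell_F|\le\|F\|^2/4+n^{-1/2-c}\qquad\text{for all }F\in\mathcal F. \tag{A.4}$$

We also have $E(\ell_F)\ge3\|F\|^2/4-4\|E(R\mid X)-G_0\|^2$. The truth is feasible for large $n$. Comparing it with the minimizer $\tilde F$, and using (A.3) and (A.4), gives

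$$\|\tilde F\|^2/2+\tau_j\|\tilde m_j\|_{\mathbb H_j}^2\le\tau_j\{\|m_j\|_{\mathbb H_j}^2+o_p(1)\}. \tag{A.5}$$

*Step 2.* Consider any deterministic sequence of parameters in $\Gamma_j$ and links $m^{(k)}$ such that $\|F^{(k)}\|\to0$ and $\limsup\|m^{(k)}\|_{\mathbb H_j}\le\|m_j\|_{\mathbb H_j}$. Every subsequence has a further subsequence along which the parameters converge and the links converge weakly, say to $m^*$. By equicontinuity, the links also converge uniformly on compact sets.

Since $G$ is injective, the limit reproduces $\xi_j$. By A3 the limiting parameter is $\gamma_j^0$, and so $m^*=m_j$ on the support of $U_j$. Weak lower semicontinuity gives $\|m^*\|_{\mathbb H_j}\le\|m_j\|_{\mathbb H_j}$. The least norm property forces $m^*=m_j$. The norms therefore converge, and the convergence is strong.

By (A.5) and the subsequence criterion for convergence in probability, $\tilde\gamma_j\to\gamma_j^0$ and $\|\tilde m_j-m_j\|_{\mathbb H_j}\to0$ in probability. The fitted function $\tilde\xi_j$ thus converges uniformly. Since $G'>0$, with probability tending to one $\|\tilde\xi_j-\xi_j\|\le C\|\tilde F\|=O_p(\tau_j^{1/2})$.

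*Step 3.* In (A.2) at $\tilde\gamma$, Lemma A.1(a) allows us to replace $(\tilde m_j-m_j)\{U_j(\tilde\gamma)\}$ by $(\tilde m_j-m_j)(U_j)$, with error $o_p(|\tilde\gamma_j-\gamma_j^0|)$. Projecting off all functions of $U_j$ and using A4 gives

$$\|\tilde\xi_j-\xi_j\|\ge\{c-o_p(1)\}|\tilde\gamma_j-\gamma_j^0|.$$

Since $\tau_j^{1/2}=o(\rho)$, the lemma follows. ∎

Lemmas A.1 and A.2 imply that, uniformly over $|\gamma-\gamma^0|\le2\rho$,

$$\sup_x|\tilde\xi_\gamma-\xi|+\sup_x|\tilde W_\gamma-W|+\|\tilde H_\gamma-H\|=o_p(1),\qquad \|\tilde\xi_\gamma-\xi\|\le C\rho. \tag{A.6}$$

Put $\Delta=(\mu-\tilde\mu_\gamma,\ \sigma-\tilde\sigma_\gamma)^T/\tilde\sigma_\gamma$. Then $\sup_x|\Delta|=o_p(1)$, and a Taylor expansion of $g$ gives

$$\tilde\epsilon_\gamma=\epsilon+\Delta_1+\Delta_2\epsilon,\qquad |\Delta-\tilde W_\gamma(\xi-\tilde\xi_\gamma)|\le C|\xi-\tilde\xi_\gamma|^2,\qquad \|\Delta\|\le C\rho. \tag{A.7}$$

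The inequalities in (A.6) and (A.7) hold with probability tending to one.

### A.5 The Estimated Error Scores

Let $E_\epsilon$ and $\operatorname{var}_\epsilon$ refer to a new error, with the estimated functions held fixed.

**Lemma A.3** *Let Assumptions A hold. Then $\hat\Omega_0\to\Omega_0$ in probability and, under B, $\hat\Omega\to\Omega$ in probability. Let $(\hat\varphi,\varphi)$ be $(\hat\psi_0,\psi_0)$ or, under B, $(\hat\psi,\psi)$. Then $\operatorname{var}_\epsilon\{\hat\varphi(\epsilon)-\varphi(\epsilon)\}=o_p(1)$. With probability tending to one, $\hat\varphi$ has Lipschitz constant at most $L^C$, and for all $u\in\mathbb R^2$ with $|u|\le1/2$,*

$$|E_\epsilon\hat\varphi(\epsilon+u_1+u_2\epsilon)-E_\epsilon\hat\varphi(\epsilon)-u|\le L^C(|u|^2+\rho^2). \tag{A.8}$$

*Proof.* Condition on the first two subsamples, on the event that (A.7) holds and $\sup_x|\Delta|\le1/2$. Then $E(\tilde\epsilon-\epsilon)^2\le C\rho^2$.

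By A5, $P(|\epsilon|\le t)\le Ct$ for all $t>0$. The signs of $\tilde\epsilon$ and $\epsilon$ can differ only if $|\epsilon|\le2|\Delta_1|$. Since $N^{-1/2}=o(\rho)$, we get $\hat\kappa-\kappa=O_p(\rho)$. Together with the law of large numbers, this proves all claims about $\hat\psi_0$ and $\hat\Omega_0$ except (A.8).

For (A.8), use $\big||e+t|-|e|-t\operatorname{sign}(e)\big|\le2|t|\,1(|e|\le|t|)$ with $t=u_1/(1+u_2)$. This gives

$$E_\epsilon\hat\psi_0(\epsilon+u_1+u_2\epsilon)=\{u_1,\ u_2+(\kappa-\hat\kappa)u_1+O(u_1^2)\}^T.$$

Hence (A.8) holds for $\hat\psi_0$. Moreover, $E_\epsilon\hat\psi_0(\epsilon)=0$ exactly.

Now assume B. Put $V=\operatorname{var}\{\phi(\epsilon)\}$, $D=E\{\phi'(\epsilon)(1,\epsilon)\}$ and $\Theta_L=(V+L^{-1}I_L)^{-1}D$. By (A.1), $D=E(\phi s^T)$. Thus $\Theta_L$ minimizes

$$E|s-\Theta^T(\phi-E\phi)|^2+|\Theta|^2/L.$$

Cosine polynomials are dense in $C[0,\pi]$, so the centered $\phi_l$ span a dense subspace of the mean zero functions in $L^2(f)$. Comparison with a fixed finite approximation to $s$ shows that the minimum tends to zero. Therefore $\Theta_L^T(\phi-E\phi)\to s$ in $L^2(f)$, and $\Theta_L^TD\to J$.

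Direct differentiation gives $|\phi_l'(e)|\le l/(1+e^2)$ and $|\phi_l''(e)|\le3l^2/(1+e^2)^{3/2}$. Hence $\phi_l$, $\phi_l'$ and $e\phi_l'$ are bounded and Lipschitz, with constants at most $CL^2$. It follows that $|\hat V-V|+|\hat D-D|=O_p(L^C\rho)$. The two ridge inverses have operator norm at most $L$, so $|\hat\Theta|\le L^C$ and $|\hat\Theta-\Theta_L|=O_p(L^C\rho)$. This proves the convergence and Lipschitz claims.

Finally, (10) gives

$$E_\epsilon\{\hat\psi'(\epsilon)(1,\epsilon)\}=I_2+\hat\Omega\hat\Theta^T(D-\hat D)=I_2+O_p(L^C\rho).$$

With probability tending to one, $|\hat\psi''|\le L^C$ everywhere. Since $E(\epsilon^2)<\infty$, Taylor's theorem yields (A.8). ∎

### A.6 The Weights and the Estimating Function

The rest of the argument applies to both versions of the estimator. In the moment version, read $(\psi_0,\Omega_0,S_0,\mathcal I_0)$ for $(\psi,\Omega,S,\mathcal I)$.

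We condition on the first three subsamples, within an event of probability tending to one on which the following hold:

- $|\tilde\gamma-\gamma^0|\le\rho$;
- the bounds in (A.6), (A.7) and Lemma A.3 are valid;
- all $o_p(1)$ quantities in these statements and in Lemma A.2 are bounded by one deterministic sequence tending to zero.

Expectations below are conditional. Every $o(1)$ is uniform over this event, over nonrandom $\gamma$ with $|\gamma-\gamma^0|\le2\rho$, and over batch sizes $n^{1/3}\le M\le n$. Write $\|z\|_M^2=\mathbb P_M|z|^2$.

**Lemma A.4** *For each $l$, let $z^{*l}$ be the $l$th column of $z^*$, evaluated at the batch covariates. Then*

$$E\{\|\hat z^l-z^{*l}\|_M^2+M\mathcal B^2(\hat z^l)\}=o(1).$$

*Proof.* Omit $l$, and put $\mathcal E(z)=\|z-z^*\|_M^2+M\mathcal B^2(z)$. Fix $\eta\in(0,1)$. Constants $C_\eta$ may depend on $\eta$, but $c$ and $C$ do not.

*Step 1.* We have $H=Qz^*+\Pi H$ with $\Pi H\in\mathcal N$. Choose $a_1,a_2\in C_c^\infty$ such that $\|\Pi H-W\{a_1(U_1),a_2(U_2)\}^T\|\le\eta$. On the batch, define

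$$\nu=\tilde W_\gamma[a_1\{U_1(\gamma)\},a_2\{U_2(\gamma)\}]^T,\qquad e=\tilde H_\gamma-\hat Qz^*-\nu.$$

By (A.6), Lemma A.3 and $E|\mathbb P_Mz^*-Ez^*|^2\le C/M$, we have $E\|e\|_M^2\le C\eta^2+o(1)$. Up to a term that is free of $z$, criterion (12) equals

$$\Phi(z)=\mathbb P_M\{(z-z^*)^T\hat Q(z-z^*)\}-2\,\mathbb P_M\{(z-z^*)^Te\}-2\,\mathbb P_M(z^T\nu)+M\mathcal B^2(z).$$

The operator $\hat Q$ is self-adjoint for the empirical inner product, and its spectrum lies in $[c,C]$. By (11),

$$2|\mathbb P_M(z^T\nu)|\le M\mathcal B^2(z)/2+C_\eta/M.$$

With $R=\|e\|_M^2+C_\eta/M$, it follows that $c\,\mathcal E(z)-CR\le\Phi(z)\le C\mathcal E(z)+CR$ for all $z$. Hence every feasible $z^\circ$ satisfies

$$\mathcal E(\hat z)\le C\{\mathcal E(z^\circ)+R\}. \tag{A.9}$$

*Step 2.* We construct a feasible $z^\circ$, one coordinate $j$ at a time. Orthogonality to $\mathcal N$ means that $E(w_jz_j^*\mid U_j)=0$. Truncation and conditional centering give a bounded function $y^\circ(X)$ with $E(y^\circ\mid U_j)=0$ and $\|y^\circ-w_jz_j^*\|\le\eta$. Put

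$$y=y^\circ-E\{y^\circ\mid U_j(\gamma)\}.$$

Then $|y|\le C_\eta$ and $\|y\|\le C$. Lemma A.1(c) gives $\|y-w_jz_j^*\|\le\eta+o(1)$.

Take a fixed cube containing all values of $U_j(\gamma)$. Partition it into at most $C_\eta$ cells, on each of which the map $u\mapsto K_j(u,\cdot)$ has oscillation at most $\eta$ in $\mathbb H_j$. Write $y_i=y(X_i)$ and $k_i=K_j\{U_{ij}(\gamma),\cdot\}$. Let $\bar y_i$ and $\bar k_i$ be their averages over the batch members in the same cell as observation $i$. Define

$$z_{ij}^\circ=(y_i-\bar y_i)/\tilde w_{ij}.$$

These weights are bounded by $C_\eta$, so they are feasible for large $n$.

Given $U_{1j}(\gamma),\dots,U_{Mj}(\gamma)$, the $y_i$ are independent with mean zero. Thus $E\|\bar y\|_M^2\le C_\eta/M$. With (A.6), this gives $E\|z_j^\circ-z_j^*\|_M^2\le C\eta^2+o(1)$.

Also $\sum_i(y_i-\bar y_i)k_i=\sum_iy_i(k_i-\bar k_i)$. The same conditioning shows that coordinate $j$ contributes

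$$M^{-1}\sum_{i=1}^ME\big(y_i^2\|k_i-\bar k_i\|_{\mathbb H_j}^2\big)\le C\eta^2$$

to $E\{M\mathcal B^2(z^\circ)\}$. By (A.9), $E\{\mathcal E(\hat z)\}\le C\eta^2+o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma A.5** *The estimating function (13) satisfies*

$$E|\hat S(\gamma)-\mathbb P_MS+\mathcal I(\gamma-\gamma^0)|\le o(1)\,(M^{-1/2}+|\gamma-\gamma^0|).$$

*Proof.* Let $\mathcal X$ denote the batch covariates. Given $\mathcal X$, the weights are fixed, and the errors are independent with density $f$.

*Step 1: the conditional mean.* Apply (A.8) with $u=\Delta(X_i)$ to both parts of (13). The term $E_\epsilon\hat\psi(\epsilon)$ cancels, because $\mathbb P_M(\hat z-\bar z)=0$. The term $E_\epsilon\hat\psi_0(\epsilon)$ is zero. The linear terms add up to $\mathbb P_M(\hat z^T\Delta)$. Since the weights are bounded by $L$, (A.6) and (A.7) give

$$E\{\hat S(\gamma)\mid\mathcal X\}=\mathbb P_M\{\hat z^T\tilde W_\gamma(\xi-\tilde\xi_\gamma)\}+R,\qquad E|R|\le L^C\rho^2=o(n^{-1/2}).$$

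Insert (A.2), and consider its three terms.

- By (11) and Lemma A.4, the term containing $\tilde m-m$ has expected absolute value $o(M^{-1/2})$.
- Since $E\|\hat z\|_M^2\le C$, the Cauchy–Schwarz inequality bounds the expected absolute contribution of $R_{j,\gamma}$ by $o(|\gamma-\gamma^0|)$.
- In the linear term, replacing $\tilde W_\gamma$ by $W$ also costs $o(|\gamma-\gamma^0|)$. What remains is $-\mathbb P_M(\hat z^TH)(\gamma-\gamma^0)$.

Lemma A.4 and the law of large numbers in $L^1$ give

$$E|\mathbb P_M(\hat z^TH)-\mathcal I|\le(E\|\hat z-z^*\|_M^2)^{1/2}\|H\|+E|\mathbb P_M(z^{*T}H)-\mathcal I|=o(1).$$

Thus $E\{\hat S(\gamma)\mid\mathcal X\}+\mathcal I(\gamma-\gamma^0)$ satisfies the required bound.

*Step 2: the fluctuation.* We have $E(S\mid X)=0$. The $i$th summand of $\hat S(\gamma)-\mathbb P_MS$ is

$$(\hat z_i-\bar z)^T\{\hat\psi(\tilde\epsilon_{\gamma,i})-\hat\psi(\epsilon_i)\}+(\hat z_i-\bar z)^T(\hat\psi-\psi)(\epsilon_i)+(\hat z_i-\bar z-z_i^*+Ez^*)^T\psi(\epsilon_i),$$

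plus three analogous terms with $(\bar z,Ez^*,\hat\psi_0,\psi_0)$ in place of $(\hat z_i-\bar z,\ z_i^*-Ez^*,\ \hat\psi,\ \psi)$.

For each term, average its conditional variance over $i$ and take expectations.

- For the first term, the bound on the weights, the Lipschitz bound and (A.7) give at most $L^C\rho^2=o(1)$.
- For the second, Lemma A.3 gives $o(1)E\|\hat z\|_M^2=o(1)$.
- For the third, Lemma A.4 gives at most $C(E\|\hat z-z^*\|_M^2+M^{-1})=o(1)$.

The three analogous terms satisfy the same bounds. By conditional independence, $E[\operatorname{var}\{\hat S(\gamma)-\mathbb P_MS\mid\mathcal X\}]=o(M^{-1})$. Together with Step 1, this proves the lemma. ∎

### A.7 Proof of Theorem 3.2

Apply Lemma A.4 to the fourth subsample. With Lemma A.3 and the law of large numbers, it gives $\hat{\mathcal I}\to E(z^{*T}Qz^*)=\mathcal I$ in probability. We now also condition on this subsample, within an event of probability tending to one on which $|\hat{\mathcal I}-\mathcal I|=o(1)$.

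Every iterate satisfies $|\gamma^{(t)}-\gamma^0|\le2\rho$, and $\gamma^{(t)}$ is independent of batch $t$. We can therefore apply Lemma A.5 conditionally on the earlier batches. Let $\bar S_t$ be the average of $S$ over batch $t$, and let $e_t=E|\gamma^{(t)}-\gamma^0|$. By (14), there is a sequence $\eta_n\to0$, not depending on $t$, such that

$$\check\gamma^{(t)}-\gamma^0=\mathcal I^{-1}\bar S_t+R_t,\qquad E|R_t|\le\eta_n(M_t^{-1/2}+e_t). \tag{A.10}$$

The ball of radius $\rho$ around $\tilde\gamma$ contains $\gamma^0$, so projection onto it does not increase the distance to $\gamma^0$. Hence $e_{t+1}\le CM_t^{-1/2}+\eta_ne_t$. Since $M_{t+1}\le3M_t$,

$$M_{t+1}^{1/2}e_{t+1}\le\sqrt3\,(C+\eta_nM_t^{1/2}e_t).$$

Moreover, $M_1$ is of order $n^{1/2}$, so $M_1^{1/2}e_1\le Cn^{1/4}\rho\to0$. Once $\sqrt3\,\eta_n\le1/2$, induction gives $e_t\le CM_t^{-1/2}$ for all $t$. Returning to (A.10),

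$$E\Big|\sum_{t=1}^TM_tR_t\Big|\le C\eta_n\sum_{t=1}^TM_t^{1/2}=o(n^{1/2}).$$

The conditioning events have probability tending to one, so $\sum_tM_tR_t=o_p(n^{1/2})$ unconditionally. The batches contain $n-o(n)$ observations. The sum of $S$ over the omitted observations is therefore also $o_p(n^{1/2})$. Substituting (A.10) into (15) gives the expansion in (16), and the central limit theorem gives the normal limit. This proves part (ii), and the limit statements in part (i).

Finally, an estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). Theorem 3.1 therefore completes part (i). ∎

### A.8 Proof of Theorem 3.3

(i) In the moment version, $Q$ is multiplication by $\Omega_0$, and $S_0=z^{*T}\psi_0$ with $\Omega_0z^*=H-\Pi H$. Therefore

$$\operatorname{cov}(z^T\psi_0,S_0)=E\{z^T(H-\Pi H)\}=E(z^TH).$$

The first assertion follows from the matrix Cauchy–Schwarz inequality.

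Under B, $E(\psi_0\psi^T)=\Omega$. Hence $\Omega_0-\Omega=\operatorname{var}(\psi_0-\psi)\ge0$, and $\Omega^{-1}\ge\Omega_0^{-1}$. By (5) and (7), $\mathcal I\ge\mathcal I_0$.

(ii) Symmetry makes $J$ and $\Omega_0$ diagonal, so (7) separates into two problems. The inequality $\Omega_0\ge\Omega$ gives $k_j\in[0,1)$. The quadratic form in coordinate $j$ is $J_{jj}\{E(h^2)-k_j(Eh)^2\}$.

Let $\mathcal N_j$ be the space of square integrable functions $w_ja(U_j)$. Then $h_j$ is the residual of $w_j\Lambda_j$ after ordinary projection onto $\mathcal N_j$. The projection of the constant $1$ onto $\mathcal N_j$ has squared norm $\pi_j$. Among $x\in\mathcal N_j$ with $E(x)=t$, the least value of $E(x^2)$ is therefore $t^2/\pi_j$. Writing $h=c^Th_j+x$, we obtain

$$\frac{c^T\mathcal I_{jj}c}{J_{jj}}=E(c^Th_j)^2+\min_t\left\{\frac{t^2}{\pi_j}-k_j(c^TEh_j+t)^2\right\}=E(c^Th_j)^2-\frac{k_j(c^TEh_j)^2}{1-k_j\pi_j}.$$

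This is (17). If $g=\exp$, then $w_2=1$, so $h_2=\Lambda_2-E(\Lambda_2\mid U_2)$ has mean zero. ∎

## References

- Beran R. Asymptotically efficient adaptive rank estimates in location models. *Annals of Statistics*. 1974; 2:63–74.
- Bickel PJ. On adaptive estimation. *Annals of Statistics*. 1982; 10:647–671.
- Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press; 1993.
- Birman MS, Solomjak MZ. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*. 1967; 2:295–317.
- Cox DD. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics*. 1985; 37:271–288.
- Drost FC, Klaassen CAJ, Werker BJM. Adaptive estimation in time-series models. *Annals of Statistics*. 1997; 25:786–817.
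- Engl HW, Hanke M, Neubauer A. *Regularization of Inverse Problems*. Kluwer; 1996.
- Fang Y, Lian H, Liang H, Ruppert D. Variance function additive partial linear models. *Electronic Journal of Statistics*. 2015; 9:2793–2827.
- Frostig R, Ge R, Kakade SM, Sidford A. Competing with the empirical risk minimizer in a single pass. *Proceedings of the 28th Conference on Learning Theory*. 2015.
- Hirshberg DA, Wager S. Augmented minimax linear estimation. *Annals of Statistics*. 2021; 49:3206–3227.
- Hyvärinen A. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*. 2005; 6:695–709.
- Kuchibhotla AK, Patra RK, Sen B. Semiparametric efficiency in convexity constrained single-index model. *Journal of the American Statistical Association*. 2023; 118:272–286.
- Lian H, Liang H, Carroll RJ. Variance function partially linear single-index models. *Journal of the Royal Statistical Society, Series B*. 2015; 77:171–194.
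- Luo W, Li B, Yin X. On efficient dimension reduction with respect to a statistical functional of interest. *Annals of Statistics*. 2014; 42:382–412.
- Ma Y, Chiou J-M, Wang N. Efficient semiparametric estimator for heteroscedastic partially linear models. *Biometrika*. 2006; 93:75–84.
- Ma Y, Zhu L. Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. *Journal of the Royal Statistical Society, Series B*. 2013; 75:305–322.
- Ma Y, Zhu L. Semiparametric estimation and inference of variance function with large dimensional covariates. *Statistica Sinica*. 2019; 29:567–588.
- Schick A. On efficient estimation in regression models. *Annals of Statistics*. 1993; 21:1486–1521.
- Schick A. Efficient estimates in linear and nonlinear regression with heteroscedastic errors. *Journal of Statistical Planning and Inference*. 1997; 58:371–387.
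- van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press; 1998.
- van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
- Van Keilegom I, Wang L. Semiparametric modeling and estimation of heteroscedasticity in regression analysis of cross-sectional data. *Electronic Journal of Statistics*. 2010; 4:133–160.
- Wong RKW, Chan KCG. Kernel-based covariate functional balancing for observational studies. *Biometrika*. 2018; 105:199–213.
- Xu J, Jia Y, Chen Y, Chen X. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384; 2026.
- Yu K, Mammen E, Park BU. Semi-parametric regression: efficiency gains from modeling the nonparametric part. *Bernoulli*. 2011; 17:736–748.
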